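# How Far Can Omitted Factors Move a Policy Response? Sharp Bounds for Factor-augmented Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an accumulated impulse response in a factor-augmented vector autoregressive (FAVAR) model can change when further latent factors are added. The retained factors follow a stable VAR, the policy shock is the standardized one-step forecast error of the observed factor, and all responses are population quantities. We limit the added factors only through Geweke's measure $\gamma$ of their Granger causality for the retained ones. We determine the exact range of the response and show that one added factor with enough lags comes arbitrarily close to every point in it. The change is at most linear in $\gamma$, and we find the best constants. If the policy shock accounts for a share $\kappa>0$ of the long-run variance of the responding variable, the threshold for reversing the sign at horizon $h$ is $\gamma=2\log(1+\sqrt\kappa)/h+O(h^{-2})$. In units of the long-run standard deviation, the largest response is $\pi^{-1}\log(1+h\min(\gamma,1))+O(1)$. With $k$ added factors and $p$ lags, where $p$ exceeds the original lag order, the largest response over all horizons is $\pi^{-1}\log(kp)+O(1)$.

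## 1 Introduction

This paper determines how far the effect of a monetary policy shock in a FAVAR model can be moved by factors that the model leaves out. The FAVAR model of Bernanke, Boivin and Eliasz (2005) was designed to remove anomalies that come from missing information, such as the price puzzle of Sims (1992). Every application nevertheless stops at some number of factors.

The regularized FAVAR of Daniele and Schnaitmann (2019) makes the issue concrete. Their penalty deletes three of eight latent factors. They identify the policy shock as the forecast error of the Federal Funds rate and report accumulated responses. Several of these have the opposite sign in competing factor models, and they find that some competitors are very sensitive to the numbers of factors and lags. Under their identification, a rotation of the latent factors leaves the population response of every observed series unchanged, while a change in the set of factors does not. How much information must deleted factors carry to reverse a response, and how large can the response become?

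The literature on non-fundamentalness explains the mechanism. Lippi and Reichlin (1994) generate alternative moving average representations with Blaschke matrices. Plagborg-Møller and Wolf (2022) bound variance decompositions with a frequency-wise contraction inequality, which is also our starting point. Giannone and Reichlin (2006) and Forni and Gambetti (2014) detect missing information by Granger causality tests.

The closest work treats the problem as one of degree. Beaudry, Fève, Guay and Portier (2019) propose an $R^2$ diagnostic for the distortion of the recovered shocks. Soccorsi (2016) and Forni, Gambetti and Sala (2019) measure the distortion in a given structural model. Montiel Olea, Plagborg-Møller, Qian and Wolf (2024) show that the bias of a local projection is of second order in the omitted terms, at a fixed horizon and under local misspecification. For a single regression, Cinelli and Hazlett (2020) bound omitted variable bias by partial $R^2$ values, and Masten and Poirier (2022) study when the sign changes. To our knowledge, the extreme impulse responses under a limit on omitted information have not been determined.

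We solve this problem for a stable VAR and the identification of Daniele and Schnaitmann. The limit is placed on the causality measure $\gamma$ of Geweke (1982). The exact range of the response follows from a convex program, and its slopes at $\gamma=0$ are explicit. Our main result gives the threshold for a sign reversal at horizon $h$,

$$\gamma_h^*=\frac{2\log(1+\sqrt\kappa)}{h}+O(h^{-2}),$$

where $\kappa>0$ is the long-run variance share of the policy shock. Signs at long horizons are therefore fragile. Magnitudes are much more stable. The worst case grows only logarithmically in the horizon and in the numbers of factors and lags, and the exact coefficient is $1/\pi$ times the long-run standard deviation. This last result builds on Landau's (1913) bound for partial sums of bounded power series.

Section 2 sets up the problem and Section 3 states the results. Section 4 describes the computation, Section 5 gives an illustration and Section 6 concludes. All proofs are in the Appendix.

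We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $A^*$ for the conjugate transpose and $\iota$ for the first unit vector in $\mathbb R^r$. An integral without limits is the average over the unit circle.

## 2 Econometric modeling framework

### 2.1 The retained model

Consider the FAVAR model

$$x_t=\Lambda y_t+e_t,\qquad \Phi(L)y_t=\eta_t,\qquad y_t=(g_t,f_t')'\in\mathbb R^r .$$

The scalar $g_t$ is the observed policy factor and $f_t$ contains the retained latent factors. Let $\Omega=\mathbb E[\eta_t\eta_t']=PP'$, with $P$ the lower triangular Cholesky factor. Put $u_t=P^{-1}\eta_t$ and $\Phi(L)^{-1}=\sum_j\Psi_jL^j$.

Both identification schemes of Daniele and Schnaitmann take the innovation of $g_t$ as the policy shock and let all latent factors react on impact. The standardized shock is therefore $u_{1t}$.

We study the response of $a'y_t$ for a fixed vector $a$. This covers each retained factor, and each observed series whose loadings on the omitted factors are zero. Any other series can be included in $y_t$. Define

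$$d_j=\sum_{i=0}^jP'\Psi_i'a,\qquad d=\lim_{j\to\infty}d_j,\qquad \sigma=\|d\|,\qquad \kappa=\frac{(\iota'd)^2}{\sigma^2}.$$

The accumulated response in the retained model is $\theta_h^0=\iota'd_h$. The long-run variance of $a'y_t$ is $\sigma^2$, and $\kappa$ is the share of it due to the policy shock.

### 2.2 Added factors

An *augmentation* is a zero-mean vector process $w_t$ that is jointly covariance stationary with $y_t$, possibly on an enlarged probability space. The law of $y_t$ is unchanged, so the retained model cannot rule it out. We call $w_t$ a *FAVAR$(k,p)$ augmentation* if it has dimension $k$ and $(y_t',w_t')'$ follows a stable VAR$(p)$ with nonsingular innovation covariance matrix.

Let $\eta_t^w$ be the error in the linear projection of $y_t$ on $\{y_s,w_s:s<t\}$, and let $\Omega^w$ be its covariance matrix. Geweke's measure of causality from $w$ to $y$ is

$$\gamma(w)=\log\frac{\det\Omega}{\det\Omega^w}\ \ge 0 .$$

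We only consider augmentations with $\gamma(w)<\infty$.

### 2.3 Impulse responses

The same identification, applied to the augmented model, gives the accumulated response

$$\theta_h(w)=\sum_{j=0}^h\frac{\mathbb E[a'y_{t+j}\,\eta^w_{1t}]}{\sqrt{\Omega^w_{11}}}.$$

The response to a unit shock is $\theta_h(w)/\sqrt{\Omega_{11}^w}$ and has the same sign. The objects of interest are

$$\underline\theta_h(\gamma)=\inf_{\gamma(w)\le\gamma}\theta_h(w),\qquad \overline\theta_h(\gamma)=\sup_{\gamma(w)\le\gamma}\theta_h(w),\qquad \gamma_h^*=\inf\{\gamma(w):\theta_h(w)<0\}.$$

## 3 Theoretical properties

**Assumption 3.1 (Retained model).**

1. The process $y_t$ has dimension $r\ge2$ and follows a zero-mean stationary VAR$(p_0)$, with $\det\Phi(z)\ne0$ for $|z|\le1$ and $\Omega$ positive definite.
2. The long-run standard deviation $\sigma$ is positive.

Condition 1 implies that $d_j\to d$ geometrically. Condition 2 says that $a'y_t$ is not overdifferenced. Below, $K$ denotes a constant that depends only on $(\Phi,\Omega,a)$ and may change from line to line.

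For real $r\times r$ matrices $B_0,\dots,B_h$, let $\mathcal T_h(B)$ be the block lower triangular Toeplitz matrix with blocks $B_{i-j}$, $0\le j\le i\le h$. Put

$$\ell_h(B)=\sum_{j=0}^hd_{h-j}'B_j\iota .$$

**Theorem 3.1 (Exact range).** *Under Assumption 3.1, let $h\ge0$ and $\gamma>0$. Then $\underline\theta_h(\gamma)$ and $\overline\theta_h(\gamma)$ are the minimum and maximum of $\ell_h(B)$ subject to*

$$\|\mathcal T_h(B)\|\le1,\quad B_0\text{ lower triangular with positive diagonal},\quad \sum_{i=1}^r\log B_{0,ii}\ge-\frac\gamma2. \tag{3.1}$$

*If $k(p-p_0)\ge r(h+1)$, the responses of FAVAR$(k,p)$ augmentations with $\gamma(w)\le\gamma$ are dense in $[\underline\theta_h(\gamma),\overline\theta_h(\gamma)]$.*

The proof is in Section A.1. The case $k=1$ shows that knowing that only one factor is missing does not narrow the range, unless the lag order is restricted as well.

For the next result, define

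$$X_h(z)=\sum_{j=0}^hd_{h-j}z^j-\tfrac12\theta_h^0\,\iota,\qquad R_h=\operatorname{Re}X_{h,1},\qquad V_h=\Big(R_h^2+\sum_{i=2}^r|X_{h,i}|^2\Big)^{1/2},$$

$$\Gamma_h^-=\tfrac12\max_{|z|=1}(V_h+R_h),\qquad \Gamma_h^+=\tfrac12\max_{|z|=1}(V_h-R_h).$$

**Theorem 3.2 (Best linear bounds).** *Under Assumption 3.1, every augmentation satisfies*

$$-\Gamma_h^-\,\gamma(w)\ \le\ \theta_h(w)-\theta_h^0\ \le\ \Gamma_h^+\,\gamma(w).$$

*For fixed $h$ and $\gamma\to0$, we have $\underline\theta_h(\gamma)=\theta_h^0-\Gamma_h^-\gamma+O(\gamma^2)$ and $\overline\theta_h(\gamma)=\theta_h^0+\Gamma_h^+\gamma+O(\gamma^2)$.*

The proof is in Section A.2. The order $\gamma$ agrees with the double robustness found by Montiel Olea et al. (2024). The theorem adds the optimal constants, and its inequalities hold without any local approximation.

**Theorem 3.3 (Sign reversal).** *Under Assumption 3.1, suppose that $\kappa>0$, and choose the sign of $a$ so that $\iota'd>0$. For all $h\ge1$ and $0<\gamma\le2\log(1+\sqrt\kappa)/h$,*

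$$\Big|\underline\theta_h(\gamma)-\sigma\big[(1+\sqrt\kappa)\,e^{-\gamma h/2}-1\big]\Big|\le\frac Kh. \tag{3.2}$$

*As $h\to\infty$,*

$$\gamma_h^*=\frac{2\log(1+\sqrt\kappa)}{h}+O(h^{-2}). \tag{3.3}$$

*The threshold $\gamma_h^*$ is unchanged if only FAVAR augmentations with one factor and an arbitrary finite lag order are admitted.*

The proof is in Section A.3. It also identifies a factor that is least favorable up to the stated error. This factor is an AR(1) process with root $\rho=e^{-\gamma/2}$, proportional to

$$\sum_{j\ge0}\rho^j\,(\iota+d/\sigma)'u_{t+1+j}.$$

It carries advance information on two things in equal parts: the policy shocks of the retained model and the permanent shocks to the responding variable. The main step of the proof shows that no richer set of factors, at any combination of frequencies, lowers the response by more than a further $K/h$.

**Theorem 3.4 (Logarithmic growth).** *Under Assumption 3.1, the following hold.*

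*(i) For all $h\ge1$ and $\gamma>0$, both $\overline\theta_h(\gamma)$ and $-\underline\theta_h(\gamma)$ are within $K$ of*

$$\frac\sigma\pi\log\big(1+h\min(\gamma,1)\big).$$

*(ii) For all $k\ge1$ and $p>p_0$, the supremum of $|\theta_h(w)|$ over all horizons and all FAVAR$(k,p)$ augmentations is within $K$ of*

$$\frac\sigma\pi\log(kp).$$

The proof is in Section A.4. By part (ii), a response of $M$ long-run standard deviations requires $kp$ to be at least of order $e^{\pi M}$, however informative the added factors are.

The finite order $p_0$ matters only for the statements about FAVAR augmentations. The inequalities that Theorems 3.2, 3.3 and 3.4(i) impose on $\theta_h(w)$ hold, with the same proofs, when $y_t$ is a stable and invertible VARMA process. This is the case that arises when factors are deleted from a larger VAR.

## 4 Implementation of the bounds

The bounds require only the parameters of the retained model.

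*Step 1.* Compute $d_0,\dots,d_h$, $\sigma$ and $\kappa$ from $(\Phi,\Omega,a)$.

*Step 2.* Choose $\gamma$. One benchmark is the likelihood ratio statistic for Granger non-causality of the factors deleted by the penalty, divided by the sample size.

*Step 3.* Minimize and maximize $\ell_h(B)$ subject to (3.1). The problem is convex, because the logarithm is concave and the norm constraint is the linear matrix inequality

$$\begin{pmatrix}I&\mathcal T_h(B)\\ \mathcal T_h(B)'&I\end{pmatrix}\succeq0 .$$

*Step 4.* Find $\gamma_h^*$ by bisection on the nonincreasing function $\underline\theta_h$, starting from (3.3).

These steps do not account for sampling error in $(\Phi,\Omega,a)$.

## 5 Illustration: Reversing the effect of a monetary policy shock

Let $g_t$ be the monthly change in the policy rate. Suppose that $y_t$ is white noise with identity covariance matrix, and take $a=\iota$. In the retained model, a shock raises the rate permanently by one.

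Now add the factor from Theorem 3.3 with $\rho=0.985$. It explains $1-\rho^2$, or about 3%, of the variance of the policy forecast error. By (A.5) below, the response of the rate becomes $(1+\rho)\rho^h-1$, which is negative from month 46 onward.

We can also compare our results with a static argument in the style of Cinelli and Hazlett (2020), which restricts only the explained share of the policy forecast error. In the notation of Lemma A.1, it uses $B_{0,11}\ge e^{-\gamma/2}$ and $\sum_j\|B_j\iota\|^2\le1$. For $\theta_h^0>0$, the Cauchy–Schwarz inequality gives

$$\theta_h(w)\ge e^{-\gamma/2}\theta_h^0-(1-e^{-\gamma})^{1/2}\Big(\sum_{j=0}^h\|d_j\|^2-(\theta_h^0)^2\Big)^{1/2}.$$

For fixed $\gamma$ this bound diverges like $\sqrt h$, whereas the true order is $\log h$. It guarantees the sign only for $\gamma$ below about $\kappa/h$. Table 1 compares the leading terms of the two thresholds.

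**Table 1.** Leading terms of the sign thresholds at $h=48$.

| $\kappa$ | Static bound, $\kappa/h$ | Sharp threshold, $2\log(1+\sqrt\kappa)/h$ |
|---|---|---|
| 0.01 | 0.0002 | 0.0040 |
| 0.05 | 0.0010 | 0.0084 |
| 0.25 | 0.0052 | 0.0169 |
| 1 | 0.0208 | 0.0289 |

When the policy shock explains 5% of the long-run variance, the sign survives about eight times more omitted information than the static bound suggests. Even so, the leading term at four years is below 0.03 for every $\kappa$.

## 6 Conclusions

For a stable FAVAR whose policy shock is the forecast error of the observed factor, we have determined how far omitted factors can move a population accumulated response. If the long-run response is nonzero, its sign at horizon $h$ can be reversed by one factor with Granger causality of order $1/h$. The leading constant depends only on the long-run variance share of the shock. The size of the response can grow only logarithmically in the horizon and in the size of the model. Reporting $\gamma_h^*$ next to an accumulated response shows how much its sign depends on the choice of factors.

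## References

Beaudry, P., P. Fève, A. Guay and F. Portier (2019): "When is nonfundamentalness in SVARs a real problem?" *Review of Economic Dynamics*, 34, 221–243.

Bernanke, B., J. Boivin and P. Eliasz (2005): "Measuring the effects of monetary policy: A factor-augmented vector autoregressive (FAVAR) approach," *Quarterly Journal of Economics*, 120, 387–422.

Chahrour, R. and K. Jurado (2018): "News or noise? The missing link," *American Economic Review*, 108, 1702–1736.

Cinelli, C. and C. Hazlett (2020): "Making sense of sensitivity: Extending omitted variable bias," *Journal of the Royal Statistical Society B*, 82, 39–67.

Daniele, M. and J. Schnaitmann (2019): "A regularized factor-augmented vector autoregressive model," arXiv:1912.06049.

Duren, P. (1970): *Theory of $H^p$ Spaces*, Academic Press.

Foias, C. and A. Frazho (1990): *The Commutant Lifting Approach to Interpolation Problems*, Birkhäuser.

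Forni, M. and L. Gambetti (2014): "Sufficient information in structural VARs," *Journal of Monetary Economics*, 66, 124–136.

Forni, M., L. Gambetti and L. Sala (2019): "Structural VARs and noninvertible macroeconomic models," *Journal of Applied Econometrics*, 34, 221–246.

Geweke, J. (1982): "Measurement of linear dependence and feedback between multiple time series," *Journal of the American Statistical Association*, 77, 304–313.

Giannone, D. and L. Reichlin (2006): "Does information help recovering structural shocks from past observations?" *Journal of the European Economic Association*, 4, 455–465.

Landau, E. (1913): "Abschätzung der Koeffizientensumme einer Potenzreihe," *Archiv der Mathematik und Physik* (3), 21, 42–50 and 250–255.

Lippi, M. and L. Reichlin (1994): "VAR analysis, nonfundamental representations, Blaschke matrices," *Journal of Econometrics*, 63, 307–325.

Masten, M. and A. Poirier (2022): "The effect of omitted variables on the sign of regression coefficients," arXiv:2208.00552.

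Montiel Olea, J. L., M. Plagborg-Møller, E. Qian and C. Wolf (2024): "Double robustness of local projections and some unpleasant VARithmetic," arXiv:2405.09509.

Plagborg-Møller, M. and C. Wolf (2022): "Instrumental variable identification of dynamic variance decompositions," *Journal of Political Economy*, 130, 2164–2202.

Rosenblum, M. and J. Rovnyak (1985): *Hardy Classes and Operator Theory*, Oxford University Press.

Sims, C. (1992): "Interpreting the macroeconomic time series facts: The effects of monetary policy," *European Economic Review*, 36, 975–1000.

Soccorsi, S. (2016): "Measuring nonfundamentalness for structural VARs," *Journal of Economic Dynamics and Control*, 71, 86–101.

Spijker, M. (1991): "On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem," *BIT*, 31, 551–555.

# Appendix

## A Proofs

We use four classical results.

- **Toeplitz criterion** (Foias and Frazho, 1990). A matrix power series $B(z)=\sum_{j\ge0}B_jz^j$ satisfies $\|B(z)\|\le1$ for $|z|<1$ if and only if $\|\mathcal T_h(B)\|\le1$ for all $h$. It then has boundary values almost everywhere, with Fourier coefficients $B_j$.
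- **Fejér–Riesz theorem** (Rosenblum and Rovnyak, 1985). A matrix trigonometric polynomial of degree at most $q$ with real coefficients that is positive definite on the unit circle equals $\mathcal A^*\mathcal A$ there. The factor $\mathcal A$ is a real polynomial of degree at most $q$, nonsingular for $|z|\le1$.
- **Spijker's (1991) lemma.** If $\phi$ is a ratio of polynomials of degree at most $n$ without poles on the unit circle, then $\int|d\phi/dz|\le n\max_{|z|=1}|\phi|$.
- **Hardy's inequality** (Duren, 1970). If $F=\sum_jF_jz^j$ is analytic on the closed unit disk, then $\sum_j|F_j|/(j+1)\le\pi\int|F|$.

Let $\mathcal S(\gamma)$ be the set of $r\times r$ power series with real coefficients such that $\|B(z)\|\le1$ for $|z|<1$, $B_0$ is lower triangular with positive diagonal, and $\det B_0\ge e^{-\gamma/2}$.

### A.1 The exact range

**Lemma A.1.** *If $\gamma(w)\le\gamma$, then $\theta_h(w)=\ell_h(B)$ for some $B\in\mathcal S(\gamma)$ and all $h$.*

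**Proof.** Let $\mathcal I_t$ be the closed span of $\{y_s,w_s:s\le t\}$, and let $P^w$ be the Cholesky factor of $\Omega^w$. The vector $\varepsilon_t=(P^w)^{-1}\eta_t^w$ lies in $\mathcal I_t$ and is orthogonal to $\mathcal I_{t-1}$. It is therefore orthonormal white noise, and $B_j=\mathbb E[u_{t+j}\varepsilon_t']$ vanishes for $j<0$.

The matrix $\mathcal T_h(B)$ is the cross-covariance of two vectors with identity covariance matrices, so its norm is at most one. Since $\eta_t-\eta_t^w\in\mathcal I_{t-1}$, we have $B_0=P^{-1}P^w$. This matrix is lower triangular with positive diagonal and has determinant $e^{-\gamma(w)/2}$. Substituting $y_t=\sum_i\Psi_iPu_{t-i}$ into the definition of $\theta_h(w)$ gives $\ell_h(B)$. ∎

**Lemma A.2.** *Let $B_0,\dots,B_h$ satisfy (3.1), and let $kq\ge r(h+1)$. There is a sequence of FAVAR$(k,p_0+q)$ augmentations along which $\theta_h(w)\to\ell_h(B)$ and $\gamma(w)\to-2\log\det B_0$.*

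**Proof.** *Step 1: an orthogonal realization.* This step is the standard isometry argument of interpolation theory. Put $m=kq$. Write $I-\mathcal T_h\mathcal T_h'=ZZ'$, where $Z$ has block rows $Z_0,\dots,Z_h$ of size $r\times m$. Then

$$Z_iZ_j'+B_iB_j'=\delta_{ij}I-\sum_{l=1}^{\min(i,j)}B_{i-l}B_{j-l}'.$$

The right side equals $Z_{i-1}Z_{j-1}'$ if $i,j\ge1$, and $\delta_{ij}I$ otherwise. Hence the block rows $[0,I],[Z_0,0],\dots,[Z_{h-1},0]$ have the same Gram matrix as $[Z_0,B_0],\dots,[Z_h,B_h]$. Right multiplication by some orthogonal matrix

$$U=\begin{pmatrix}A&G\\ C&D\end{pmatrix},\qquad A\in\mathbb R^{m\times m},$$

maps the first list to the second. It follows that $B_0=D$ and $B_j=CA^{j-1}G$ for $1\le j\le h$.

*Step 2: a perturbation.* Let $J$ consist of columns $1,q+1,\dots,(k-1)q+1$ of $I_m$, and put $\mathcal R=[J,AJ,\dots,A^{q-1}J]$. The function $\det\mathcal R\cdot\det(I-A\otimes A)$ is a polynomial in $U$. It is nonzero when $U$ is the cyclic shift of the coordinates, with either sign in the corner entry. Indeed, $A$ is then nilpotent and $\mathcal R$ is a permutation matrix.

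These two shifts lie in the two connected components of the orthogonal group. By analyticity, the polynomial is nonzero on a dense subset of that group. After an arbitrarily small change of $U$, we may thus assume that $\mathcal R$ and $D$ are invertible and that $A$ has no eigenvalue of modulus one. Since $\|A\|\le1$, its spectral radius is then below one.

*Step 3: the state.* Define

$$\xi_t=\sum_{j\ge0}(A')^jC'u_{t+1+j},\qquad \varepsilon_t=G'\xi_t+D'u_t .$$

The identity $A'A+C'C=I$ gives $\operatorname{Var}\xi_t=I$. Moreover, $(\xi_{t-1}',\varepsilon_t')'=U'(\xi_t',u_t')'$. Thus $\varepsilon_t$ has identity covariance matrix and is orthogonal to $\xi_{t-1}$ and to $u_s$ for $s<t$. The recursion $\xi_{s-1}=A'\xi_s+C'u_s$ shows that it is also orthogonal to $\xi_s$ and $\varepsilon_s$ for all $s<t$. Multiplying by $U$ gives

$$\xi_t=A\xi_{t-1}+G\varepsilon_t,\qquad u_t=C\xi_{t-1}+D\varepsilon_t. \tag{A.1}$$

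Hence $\mathbb E[u_t\varepsilon_t']=D$ and $\mathbb E[u_{t+j}\varepsilon_t']=CA^{j-1}G$ for $j\ge1$.

*Step 4: the added factors.* We use noisy signals of future innovations, in the spirit of Chahrour and Jurado (2018). Put $w_t^0=J'\xi_t$. The backward recursion gives

$$w^0_{t-j}=(A^jJ)'\xi_t+\text{a linear function of }u_t,\dots,u_{t-j+1}. \tag{A.2}$$

Since $\mathcal R$ is invertible, $\xi_t$ is a linear function of $(w_s^0,u_s)$ for $t-q<s\le t$.

Write $(A^qJ)'=\sum_{j=1}^q\Pi_j(A^{q-j}J)'$ and $\Pi(z)=I-\sum_j\Pi_jz^j$. By (A.2), $\Pi(L^{-1})w_t^0=\Theta(L^{-1})u_t$ for a polynomial $\Theta$ of degree at most $q$. The block companion matrix of $\Pi$ is $\mathcal R'A'(\mathcal R')^{-1}$. Therefore $\det\Pi(z)=\det(I-zA)\ne0$ for $|z|\le1$.

Let $\nu_t$ be $k$-dimensional orthonormal white noise, independent of $y$. For $\delta>0$ put

$$w_t=w_t^0+\delta\,\Pi(L^{-1})^{-1}\nu_t .$$

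Then $\nu_t=\delta^{-1}[\Pi(L^{-1})w_t-\Theta(L^{-1})u_t]$. So a polynomial in $L^{-1}$ of degree at most $q$, nonsingular on the unit circle, turns $(u_t,w_t)$ into the white noise $(u_t,\nu_t)$. The inverse spectral density of $(u_t,w_t)$ is thus a positive definite trigonometric polynomial of degree at most $q$.

By the Fejér–Riesz theorem, $(u_t,w_t)$ is a stable VAR$(q)$ with nonsingular innovation covariance matrix. Substituting $u_t=P^{-1}\Phi(L)y_t$ shows that $w_t$ is a FAVAR$(k,p_0+q)$ augmentation.

*Step 5: the limit.* The vector $\varepsilon_t$ is orthogonal to the past of $(u,w)$, and $\xi_{t-1}$ is within $O(\delta)$ of that past in $L^2$. By (A.1), the forecast error $\zeta_t=P^{-1}\eta_t^w$ of $u_t$ converges to $D\varepsilon_t$ in $L^2$ as $\delta\to0$. Finally,

$$\gamma(w)=-\log\det\operatorname{Var}\zeta_t,\qquad \theta_h(w)=\sum_{j=0}^h\frac{d_{h-j}'\,\mathbb E[u_{t+j}\zeta_{1t}]}{\sqrt{\operatorname{Var}\zeta_{1t}}}.$$

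Let $\delta\to0$, and then let the perturbation in Step 2 vanish. The first row of $B_0$ is a positive multiple of $\iota'$, so the limits are $-2\log\det B_0$ and $\ell_h(B)$. ∎

**Proof of Theorem 3.1.** The set (3.1) is compact and convex, so its image under $\ell_h$ is a closed interval. By Lemma A.1, this interval contains every admissible response.

Conversely, mix a feasible $B$ with $(I,0,\dots,0)$, giving the latter a small positive weight. The last inequality in (3.1) becomes strict. Lemma A.2 then approximates the value of the mixture by FAVAR$(k,p)$ augmentations with $\gamma(w)\le\gamma$. ∎

Every element of $\mathcal S(\gamma)$ satisfies (3.1). Hence $\underline\theta_h(\gamma)$ and $\overline\theta_h(\gamma)$ are also the infimum and supremum of $\ell_h$ over $\mathcal S(\gamma)$. We use this form from now on.

### A.2 The linear bounds

**Lemma A.3.** *Let $B\in\mathcal S(\gamma)$, and put $H=I-(B+B^*)/2$ on the unit circle. Then $H\succeq0$ and $\int\operatorname{tr}H=\operatorname{tr}(I-B_0)\le\gamma/2$. Moreover, $\|I-B_0\|\le\gamma$, and $\|B_j\|\le\gamma$ for $j\ge1$.*

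**Proof.** Positivity follows from $\|B\|\le1$, and the trace bound from $1-x\le-\log x$. Since $\|H\|_F\le\operatorname{tr}H$, every Fourier coefficient of $H$ has Frobenius norm at most $\gamma/2$. The coefficient of index $j\ge1$ is $-B_j/2$. The coefficient of index zero is the symmetric part of $I-B_0$. The Frobenius norm of a triangular matrix is at most $\sqrt2$ times that of its symmetric part. ∎

**Proof of Theorem 3.2.** On the unit circle, let $M=X_h\iota'+\iota X_h^*$. The extreme eigenvalues of this Hermitian matrix are $R_h+V_h\ge0$ and $R_h-V_h\le0$. Its Fourier coefficients include $M_{-j}=\iota d_{h-j}'$ for $1\le j\le h$, and $M_0=d_h\iota'+\iota d_h'-\theta_h^0\iota\iota'$. For any real sequence $E$ with $E_0$ lower triangular, it follows that

$$\ell_h(E)=\sum_{j=0}^h\operatorname{tr}(M_{-j}E_j). \tag{A.3}$$

Taking $E=I-B$ gives $\theta_h^0-\ell_h(B)=\int\operatorname{tr}(MH)$. Lemma A.3 now yields both inequalities.

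For sharpness, fix $|z_0|=1$ and a unit vector $v\in\mathbb C^r$. Define

$$F(z)=\frac12\left[vv^*\,\frac{1+\bar z_0z}{1-\bar z_0z}+\bar vv'\,\frac{1+z_0z}{1-z_0z}\right]+\Xi,$$

where the real skew-symmetric matrix $\Xi$ makes $F(0)$ lower triangular. This function has real coefficients and satisfies $F+F^*\succeq0$ in the disk. The diagonal of $F(0)$ is nonnegative and sums to one. By (A.3), $\ell_h(F)=v^*M(z_0)v$.

For small $s>0$, the Cayley transform $B=(I+sF/2)^{-1}(I-sF/2)$ belongs to $\mathcal S(\gamma_s)$, where $\gamma_s=-2\log\det B_0=2s+O(s^3)$. It satisfies

$$\ell_h(B)=\theta_h^0-s\,v^*M(z_0)v+O(s^2).$$

Choosing $z_0$ and $v$ to maximize or minimize $v^*M(z_0)v$ proves the two expansions. ∎

### A.3 The sign reversal

**Proof of Theorem 3.3.** Rescale $a$ so that $\sigma=1$. Put $c=\iota'd=\sqrt\kappa$ and $\rho=e^{-\gamma/2}$. Throughout, $0<\gamma\le2/h$, which covers the range in (3.2). All remainders are uniform in $\gamma$ and $B$.

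By Lemma A.3, replacing every $d_j$ by $d$ changes $\ell_h(B)$ by at most $\|d_h-d\|+\gamma\sum_j\|d_j-d\|$. Thus

$$\ell_h(B)=\sum_{j=0}^hd'B_j\iota+O(1/h),\qquad B\in\mathcal S(\gamma). \tag{A.4}$$

*Step 1: a candidate.* Let $\alpha=\sqrt{(1+c)/2}$ and $v=(d+\iota)/(2\alpha)$. Then $\|v\|=1$ and $v'd=v'\iota=\alpha$. Define the Blaschke matrix

$$B^\circ(z)=I-(1-\beta(z))\,vv',\qquad \beta(z)=\frac{\rho-z}{1-\rho z}.$$

It is unitary on the unit circle and has symmetric coefficients. Their partial sums are

$$S_j=\sum_{i=0}^jB_i^\circ=I-\big(2-(1+\rho)\rho^j\big)vv',\qquad S_jd=\tfrac{1+\rho}{2}\rho^j(d+\iota)-\iota. \tag{A.5}$$

This matrix is the transfer function of (A.1) with $A=\rho$, $C=\sqrt{1-\rho^2}\,v$, $G=-C'$ and $D=B_0^\circ$. The state $\xi_t$ is the factor described after the theorem.

Choose an orthogonal matrix $U_0$ such that $B_0^\circ U_0$ is lower triangular with positive diagonal. Since $\det B_0^\circ=\rho$, we have $B^\circ U_0\in\mathcal S(\gamma)$. Lemma A.3 gives $\|U_0-I\|\le\gamma+1-\rho\le2\gamma$. Using $\|S_h\|\le1$, (A.4) and (A.5), we obtain

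$$\underline\theta_h(\gamma)\le d'S_h\iota+O(1/h)=(1+c)\rho^h-1+O(1/h). \tag{A.6}$$

In Steps 2 to 4 we assume that $(1+c)\rho^h\ge1$, which is the condition in (3.2), and prove the reverse inequality.

*Step 2: a positive multiplier.* For $1\le j\le h$, put

$$\mu_j=\tfrac{1+\rho}{2}\rho^{h-j},\qquad b_j=S_{h-j}d=\mu_j(d+\iota)-\iota .$$

Let $\mu(z)=\sum_{j=1}^h\mu_jz^j$, $b(z)=\sum_{j=1}^hb_jz^j$ and $\lambda=\alpha^2h(1+\rho)\rho^h$. Define

$$W(z)=\lambda I+(1-\rho^h)\iota\iota'-b(z)\iota'-\iota\,b(1/z)' .$$

With $s=\sum_{j=0}^{h-1}\rho^j$, direct summation gives

$$v'b(1/\rho)=\alpha\sum_{j=1}^h\big[(1+\rho)\rho^{h-2j}-\rho^{-j}\big]=\alpha s,\qquad b(\rho)=\frac\lambda\alpha\,v-\rho s\,\iota .$$

Consequently,

$$v'W(1/\rho)=\alpha\big[1-\rho^h-(1-\rho)s\big]\iota'=0. \tag{A.7}$$

The lower right block of $W$ is $\lambda I_{r-1}$. Its Schur complement is

$$\Delta(z)=\lambda+1-\rho^h-\sum_{j=1}^h(\iota'b_j)(z^j+z^{-j})-\frac{1-c^2}{\lambda}\,\mu(z)\mu(1/z).$$

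We have $\mu_j\ge\rho^h>0$, and hence $\iota'b_j\ge(1+c)\rho^h-1\ge0$. Therefore $\Delta(z)=\Delta_0-\sum_{j=1}^h\Delta_j(z^j+z^{-j})$ with $\Delta_j\ge0$ for $j\ge1$.

Since $\det W=\lambda^{r-1}\Delta$, (A.7) implies $\Delta(1/\rho)=0$. This determines $\Delta_0$ and gives

$$\Delta(e^{i\omega})=\sum_{j=1}^h\Delta_j\,(\rho^j+\rho^{-j}-2\cos j\omega)\ge0 .$$

Hence $W\succeq0$ on the unit circle.

*Step 3: the coefficients of $Y=B^\circ W$.* By (A.7), the pole of $B^\circ$ at $1/\rho$ cancels in this product. Since $B^\circ$ is bounded at infinity, $Y$ is a Laurent polynomial with no powers above $z^h$. The identity $W=(B^\circ)^*Y$ on the unit circle gives

$$W_j=\sum_{i=0}^{h-j}B_i^\circ Y_{j+i},\qquad 0\le j\le h.$$

For $j\ge1$ the left side is $-S_{h-j}d\iota'$. As $B_0^\circ$ is invertible, backward induction yields

$$Y_j=-d\iota',\qquad 1\le j\le h.$$

The equation for $j=0$ reads

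$$B_0^\circ Y_0=\lambda I+(1-\rho^h)\iota\iota'+(S_h-S_0)d\iota'.$$

Since $\lambda\le2h$ and $(B_0^\circ)^{-1}=I+O(1/h)$, we get $Y_0=\lambda I+O(1)$.

*Step 4: optimality.* Let $B\in\mathcal S(\gamma)$. Because $W\succeq0$ and $\|(B^\circ)^*B\|\le1$, on the unit circle

$$\operatorname{Re}\operatorname{tr}(Y^*B)=\operatorname{Re}\operatorname{tr}\big(W(B^\circ)^*B\big)\le\operatorname{tr}W=\operatorname{tr}(Y^*B^\circ).$$

We integrate this inequality and use Step 3, together with $\|B_0-B_0^\circ\|\le2\gamma$:

$$\sum_{j=1}^hd'(B_j-B_j^\circ)\iota\ \ge\ \operatorname{tr}\big(Y_0'(B_0-B_0^\circ)\big)=\lambda\operatorname{tr}(B_0-B_0^\circ)+O(\gamma).$$

By Lemma A.3,

$$\operatorname{tr}(B_0-B_0^\circ)\ge1-\rho-\gamma/2\ge-\gamma^2/8.$$

The sum is therefore at least $-K/h$. The omitted term with $j=0$ is $O(\gamma)$. By (A.4), $\ell_h(B)\ge d'S_h\iota-K/h$. Together with (A.6), this proves (3.2).

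*Step 5: the threshold.* Let $\gamma_\pm=2\log(1+c)/h\pm K_1/h^2$. At $\gamma_\pm$, the main term in (3.2) and (A.6) equals $e^{\mp K_1/(2h)}-1$. For a sufficiently large constant $K_1$ and all large $h$, (3.2) gives $\underline\theta_h(\gamma_-)>0$ and (A.6) gives $\underline\theta_h(\gamma_+)<0$. This proves (3.3). The statement about one factor follows from the density in Theorem 3.1. ∎

### A.4 Logarithmic growth

The next lemma applies Landau's square-root argument to a damped kernel.

**Lemma A.4.** *Let $\phi(z)=\sum_j\phi_jz^j$ satisfy $|\phi|\le1$ in the unit disk, and let $0<\epsilon\le1$. With an absolute constant $K_0$,*

$$\Big|\sum_{j=0}^h\phi_j\Big|\le\frac1\pi\log(1+\epsilon h)+K_0+\sum_{j=0}^h(1-\epsilon)^{h-j+1}|\phi_j| .$$

**Proof.** Put $\rho=1-\epsilon$ and $q(z)=\sqrt\epsilon\,[(1-z)(1-\rho z)]^{-1/2}=\sum_jq_jz^j$. The coefficients of $q^2$ are $1-\rho^{j+1}$. Let $Q$ be the Taylor polynomial of $q$ of degree $h$. Then

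$$\Big|\sum_{j=0}^h(1-\rho^{h-j+1})\phi_j\Big|=\Big|\int z^{-h}Q^2\phi\Big|\le\sum_{j=0}^hq_j^2 .$$

We expand in powers of $z$ the identity

$$q(z)=\frac{\sqrt\epsilon}{\pi}\int_0^1\frac{ds}{(1-(1-\epsilon s)z)\sqrt{s(1-s)}}.$$

This gives $0\le q_j\le\sqrt\epsilon\,\psi(\epsilon j)$, where $\psi(x)=\pi^{-1}\int_0^1e^{-xs}(s(1-s))^{-1/2}ds$. The function $\psi$ decreases from $\psi(0)=1$, and $\psi(x)^2=(\pi x)^{-1}+O(x^{-2})$ as $x\to\infty$. Hence

$$\sum_{j=0}^hq_j^2\le\epsilon+\int_0^{\epsilon h}\psi(x)^2dx\le\frac1\pi\log(1+\epsilon h)+K_0 .$$

The triangle inequality completes the proof. ∎

**Proof of Theorem 3.4.** For $B\in\mathcal S(\gamma)$, put $\phi=d'B\iota/\sigma$. Then $|\phi|\le1$ and

$$\Big|\ell_h(B)-\sigma\sum_{j=0}^h\phi_j\Big|\le\sum_{j\ge0}\|d_j-d\|\le K .$$

It therefore suffices to study the partial sums of $\phi$.

*Upper bound in (i).* Take $\epsilon=\min(\gamma,1)$. Lemma A.3 and $|\phi|\le1$ give $|\phi_j|\le\epsilon$ for $j\ge1$. The last sum in Lemma A.4 is then at most two.

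*Lower bound in (i).* Take $\epsilon=\min(\gamma,1)/(4r)$ and $\rho=1-\epsilon$. Let $\beta(z)=(\rho-z)/(1-\rho z)$ and $\chi_\pm=(1\pm\beta)/2$. Then $|\chi_+|^2+|\chi_-|^2\le1$ in the disk.

Let $c_j=4^{-j}\binom{2j}{j}$ and $Q(z)=\sum_{j=0}^{h-1}c_jz^j$, so that $Q^2=(1-z)^{-1}+O(z^h)$. The $c_j$ are positive and strictly decreasing, so $Q$ has no zero in the closed disk by the Eneström–Kakeya theorem. Thus $\varphi(z)=z^hQ(1/z)/Q(z)$ satisfies $|\varphi|\le1$ and $\varphi(0)=0$. It is Landau's extremal function multiplied by $z$. Define

$$B=\chi_+^2\,I\pm\chi_-^2\,\varphi\;d\iota'/\sigma .$$

Then $\|B\|\le1$, $B_0=(1-\epsilon/2)^2I$ and $\det B_0\ge e^{-2r\epsilon}\ge e^{-\gamma/2}$. So $B\in\mathcal S(\gamma)$.

The absolute values of the coefficients of $\chi_+^2$ sum to at most four, so the first term of $B$ makes a bounded contribution. For the second term, note that

$$\chi_-=\frac{\epsilon(1+z)}{2(1-\rho z)}.$$

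The coefficients $m_l$ of $\chi_-^2$ therefore form a probability distribution with mean $2/\epsilon-1$. Since $\varphi(0)=0$, the coefficients of $\chi_-^2\varphi$ up to order $h$ sum to

$$\int z^{-h}Q^2\chi_-^2\varphi=\int|Q|^2\chi_-^2=\sum_{l\ge0}m_l\sum_{j=l}^{h-1}c_{j-l}c_j .$$

This quantity is nonnegative. Wallis' inequality gives $c_{j-l}c_j\ge c_j^2\ge1/(\pi(j+1))$. By Jensen's inequality, the quantity is also at least

$$\frac1\pi\sum_{l\ge0}m_l\log\frac{h+1}{l+1}\ \ge\ \frac1\pi\log\frac{\epsilon(h+1)}2 .$$

It is thus at least $\pi^{-1}\log(1+h\min(\gamma,1))-K$. The two signs in the definition of $B$ give the two lower bounds.

*Upper bound in (ii).* Let $\mathcal A$ be the lag polynomial of a FAVAR$(k,p)$ augmentation. The function $B(z)\iota$ of Lemma A.1 equals $P^{-1}\Phi(z)[I_r,0]\mathcal A(z)^{-1}$ times a constant vector. Hence $\phi$ is a ratio of polynomials of degree at most $n=(r+k)p+p_0$, with no poles in the closed disk. Spijker's lemma and Hardy's inequality give

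$$|\phi_j|\le n/j\quad(j\ge1),\qquad \sum_{j\ge0}|\phi_j|\le1+\pi n .$$

If $h\le n$, we apply Lemma A.4 with $\epsilon=1$. If $h>n$, we take $\epsilon=n/h$. In the last sum of the lemma, the terms with $j>h/2$ then contribute at most two. The remaining terms contribute at most $e^{-n/2}(1+\pi n)$, which is bounded. In both cases

$$|\theta_h(w)|\le\frac\sigma\pi\log(1+n)+K\le\frac\sigma\pi\log(kp)+K .$$

*Lower bound in (ii).* Put $h=\lfloor k(p-p_0)/r\rfloor-1$, and note that $p-p_0\ge p/(p_0+1)$. If $h<1$, then $kp$ is bounded and there is nothing to prove. Otherwise, Theorem 3.1 shows that FAVAR$(k,p)$ augmentations approach $\overline\theta_h(1)$. By part (i), this value is at least $(\sigma/\pi)\log(kp)-K$. ∎
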